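\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\def\argmin{\mathop{\rm argmin}}
\def\cT{\mathcal{T}}
\def\LT{{L_2(I)}}
\def\HO{{H^1(I)}}
\def\HT{{H^2(I)}}
\begin{document}
\title[A Short Proof of Regularity under Derivative Constraints]
{A Short Proof of $H^3$ Regularity for a One Dimensional Optimal Control
Problem with Pointwise Derivative Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
 Brenner, Sung and Wollner studied a one dimensional Dirichlet elliptic
 distributed optimal control problem with the constraint $y'\leq\psi$ on the
 state.  For a source in $H^1$ and a bound $\psi\in H^2$ with positive
 integral, they showed that the optimal state belongs to $H^3$ and that the
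 cubic Hermite finite element method is first order accurate in the energy
 norm.  We give short elementary proofs of both results under the same
 assumptions.  A choice of a constant of integration replaces the Lagrange
 multiplier theorem, and an explicit test function replaces the regularity
 theory for the Neumann obstacle problem.
\end{abstract}
\maketitle
%
\section{Introduction}\label{sec:Introduction}
 Let $I=(-1,1)$ and $\beta>0$.  Throughout the paper the data satisfy
\begin{equation}\label{eq:Data}
  y_d\in\LT,\quad f\in\HO,\quad \psi\in\HT
  \quad\text{and}\quad \int_I\psi\,dx>0.
\end{equation}
 We are concerned with the pair $(\bar y,\bar u)\in H^1_0(I)\times\LT$ that
 minimizes
\begin{equation}\label{eq:Cost}
  J(y,u)=\frac12\|y-y_d\|_\LT^2+\frac\beta2\|u\|_\LT^2
\end{equation}
 subject to
\begin{equation}\label{eq:Constraints}
  -y''=u+f\;\;\text{weakly in $I$}\qquad\text{and}\qquad
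  y'\leq\psi\;\;\text{a.e. in $I$}.
\end{equation}
\par
 The state equation places $y$ in $V=\HT\cap H^1_0(I)$ and gives $u=-(y''+f)$.
 Once $u$ is eliminated, the problem is to minimize $\frac12a(y,y)-\ell(y)$ over
 $K=\{y\in V:\,y'\leq\psi\;\text{on}\;I\}$, where
\begin{equation}\label{eq:Forms}
  a(y,z)=\int_I(\beta y''z''+yz)\,dx\quad\text{and}\quad
  \ell(z)=\int_I(y_dz-\beta fz'')\,dx.
\end{equation}
 The closed convex set $K$ contains $\int_{-1}^x(\psi(s)-m)\,ds$, where $m>0$
 is the mean of $\psi$.  The energy norm $\|z\|_a=a(z,z)^{1/2}$ is equivalent to
 the $H^2$ norm on $V$, because $\|z'\|_\LT^2=-\int_Izz''\,dx$ for $z\in V$.
 By the projection theorem in Hilbert spaces (cf. \cite{KS}), the minimizer
 $\bar y\in K$ exists, is unique, and satisfies
\begin{equation}\label{eq:VI}
  a(\bar y,y-\bar y)\geq\ell(y-\bar y)\qquad\forall\,y\in K.
\end{equation}
\begin{remark}\label{rem:Literature}\rm
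 Brenner, Sung and Wollner treated this problem in \cite{BSW1}, where they
 obtained $\bar y\in H^{\frac52-\epsilon}(I)$ for rougher data.  In \cite{BSW2}
 they proved that \eqref{eq:Data} implies $\bar y\in H^3(I)$, and they deduced
 an $O(h)$ error estimate for the cubic Hermite element.  Theirs is the only
 earlier proof of these two results that we know.  It views $\bar y'$ as the
 solution of an obstacle problem with a mean value constraint, relaxes this
 constraint to an inequality, removes it by a Lagrange multiplier theorem
 \cite[Chapter~1, Theorem~1.6]{IK}, makes the bilinear form coercive, and then
 appeals to a regularity theorem for the Neumann obstacle problem
 \cite[Chapter~5, Theorem~3.4]{Rodrigues}.
\end{remark}
\par
 The purpose of this paper is to derive the results of \cite{BSW2} directly
 from \eqref{eq:VI}, with neither of these two theorems and without
 penalization.  We work with the slack $w=\psi-\bar y'$ and proceed in two
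 steps.  First we write \eqref{eq:VI} in terms of a linear functional $L$ that
 contains a free constant of integration.  If the constant is chosen so that
 $L(w)=0$, then $L$ is nonnegative on all nonnegative functions by scaling.
 Next we evaluate $L$ at $|w+t\eta|$, where $\eta\in H^1_0(I)$, and let
 $t\downarrow0$.  This bounds $w''$ in $\LT$.  The same functional also reduces
 the error analysis to a few lines in which no measures appear.
\begin{remark}\label{rem:Credit}\rm
 The passage to $\bar y'$ by means of an antiderivative of $\bar y-y_d$ is taken
 from \cite{BSW1,BSW2}.  The restriction of $-L$ to functions of mean zero
 appears in \cite[Appendix~A]{BSW1}, where it is represented through a measure
 with the help of an extension operator.  Rescaling a competitor to restore an
 integral constraint is a familiar device.  Our test function is a variant of
 the classical use of the positive part to remove the sign constraint from the
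 obstacle problem (cf. \cite[Lemma~1.4]{PSU} and \cite[Chapter~5]{FR}), and a
 different short proof of regularity for the Dirichlet obstacle problem is
 given in \cite{Gustafsson}.  The contribution here is the observation that
 these elementary devices, with the normalization $L(w)=0$, suffice for
 \eqref{eq:Cost}--\eqref{eq:Constraints}.
\end{remark}
\par
 Section~\ref{sec:Slack} contains the proof of the regularity of $\bar y$, from
 which we also recover the Karush-Kuhn-Tucker conditions of \cite{BSW2}.  The
 error estimate is proved in Section~\ref{sec:Discrete}, and the scope of the
 argument is discussed in Section~\ref{sec:Conclusions}.  Functions in $\HO$
 are always identified with their absolutely continuous representatives on
 $[-1,1]$.
%
\section{A Variational Inequality for $\psi-\bar y'$}\label{sec:Slack}
 Since $\bar y\in K$, the function $w=\psi-\bar y'\in\HO$ satisfies
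\begin{equation}\label{eq:Slack}
  w\geq0\quad\text{and}\quad\int_Iw\,dx=\int_I\psi\,dx>0.
\end{equation}
 Let $\theta\in\HO$ be an antiderivative of $(\bar y-y_d)/\beta$, and let
\begin{equation}\label{eq:LDef}
  L(v)=\int_I(\bar u\,v'+\theta v)\,dx\qquad\forall\,v\in\HO.
\end{equation}
 Adding a constant $c$ to $\theta$ adds $c\int_I\psi\,dx$ to $L(w)$.  We can
 therefore fix $\theta$ by the condition
\begin{equation}\label{eq:Normalization}
  L(w)=0.
\end{equation}
 The relation $\bar u=-(\bar y''+f)$ and an integration by parts give
\begin{equation}\label{eq:Residual}
  \beta L(z')=-\beta\int_I(\bar y''+f)z''\,dx-\int_I(\bar y-y_d)z\,dx
   =\ell(z)-a(\bar y,z)
\end{equation}
 for all $z\in V$.
\begin{lemma}\label{lem:Positivity}
 We have $L(v)\geq0$ for every nonnegative $v\in\HO$.
\end{lemma}
\begin{proof}
 We may assume that $v\neq0$ and, after multiplying $v$ by a positive number,
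 that $\int_Iv\,dx=\int_I\psi\,dx$.  Then $y(x)=\int_{-1}^x(\psi-v)\,ds$ belongs
 to $K$ and $v-w=(\bar y-y)'$.  Hence
\begin{equation*}
  \beta L(v)=\beta L(v-w)=a(\bar y,y-\bar y)-\ell(y-\bar y)\geq0
\end{equation*}
 by \eqref{eq:Normalization}, \eqref{eq:Residual} and \eqref{eq:VI}.
\end{proof}
%
\subsection{Regularity of the Optimal State}\label{subsec:Regularity}
 The following statement comprises Theorem~2.1 and Corollary~2.2 of \cite{BSW2}.
\begin{theorem}\label{thm:Regularity}
 If the data satisfy \eqref{eq:Data}, then $\bar y\in H^3(I)$ and
 $\bar u\in\HO$.
\end{theorem}
\begin{proof}
 Let $F=\psi''+f'+\theta\in\LT$.  Since $\bar u=w'-\psi'-f$, we have
\begin{equation}\label{eq:Interior}
  L(\eta)=\int_I(w'\eta'+F\eta)\,dx\qquad\forall\,\eta\in H^1_0(I).
\end{equation}
 Given $\eta\in H^1_0(I)$ and $t>0$, we take
\begin{equation*}
  v=|w+t\eta|.
\end{equation*}
 The absolute value has Lipschitz constant $1$ and $w=|w|$.  So $v$ is
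 absolutely continuous, $|v'|\leq|w'+t\eta'|$ a.e., and $|v-w|\leq t|\eta|$.  In
 particular $v-w\in H^1_0(I)$.  From Lemma~\ref{lem:Positivity},
 \eqref{eq:Normalization}, \eqref{eq:Interior} and the inequality
 $2w'(v'-w')\leq(v')^2-(w')^2$, we find
\begin{align*}
  0\leq L(v-w)&=\int_Iw'(v'-w')\,dx+\int_IF(v-w)\,dx\\
   &\leq\frac12\int_I\big[(w'+t\eta')^2-(w')^2\big]dx+t\int_I|F\eta|\,dx\\
   &=t\int_Iw'\eta'\,dx+\frac{t^2}{2}\int_I(\eta')^2dx+t\int_I|F\eta|\,dx.
\end{align*}
 We divide by $t$, let $t\downarrow0$, and apply the result to both $\eta$ and
 $-\eta$.  This yields
\begin{equation}\label{eq:Key}
  \Big|\int_Iw'\eta'\,dx\Big|\leq\int_I|F\eta|\,dx\leq\|F\|_\LT\|\eta\|_\LT
  \qquad\forall\,\eta\in H^1_0(I).
\end{equation}
 By the Riesz representation theorem, $w'$ has a weak derivative in $\LT$.
 Therefore $\bar y'=\psi-w\in\HT$ and $\bar u=-(\bar y''+f)\in\HO$.
\end{proof}
\begin{remark}\label{rem:Pointwise}\rm
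 The proof also provides a pointwise bound.  By \eqref{eq:Key} and density,
 $|\int_Iw''\eta\,dx|\leq\int_I|F\eta|\,dx$ for all $\eta\in\LT$.  If we take
 $\eta$ to be the sign of $w''$ where $|w''|>|F|$ and $0$ elsewhere, we see that
\begin{equation*}
  |\bar y'''-\psi''|\leq|\psi''+f'+\theta|\qquad\text{a.e. in $I$}.
\end{equation*}
 Since $\theta$ is bounded, it follows that $\bar y\in W^{3,r}(I)$ if, in
 addition to \eqref{eq:Data}, $f\in W^{1,r}(I)$ and $\psi\in W^{2,r}(I)$ for
 some $r\in[2,\infty]$.
\end{remark}
\par
 Now that $\bar u\in\HO$, we can integrate by parts in \eqref{eq:LDef} to obtain
\begin{equation}\label{eq:Representation}
  L(v)=\int_I\rho v\,dx-\bar u(-1)v(-1)+\bar u(1)v(1)\qquad\forall\,v\in\HO,
\end{equation}
 where $\rho=\theta-\bar u'\in\LT$.
%
\subsection{The Karush-Kuhn-Tucker Conditions}\label{subsec:KKT}
 The optimality system in \cite[Theorem~2.4]{BSW2} is not needed below, but it
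 can be read off from \eqref{eq:Representation}.  To match the notation used
 there, let $p=\bar y'$, let $\lambda$ be the mean of $\theta$, and let
 $\Phi=\lambda-\theta$.  Then $\beta\Phi'=y_d-\bar y$, $\int_I\Phi\,dx=0$ and
 $\rho=p''+f'-\Phi+\lambda$.  We also set
\begin{equation*}
  \gamma=p'(-1)+f(-1),\quad\zeta=-[p'(1)+f(1)],\quad
  d\nu=\rho\,dx+\gamma\,d\delta_{-1}+\zeta\,d\delta_1,
\end{equation*}
 where $\delta_{\pm1}$ is the unit point mass at $\pm1$.
\begin{theorem}\label{thm:KKT}
 If the data satisfy \eqref{eq:Data}, then $\lambda,\gamma,\zeta\geq0$,
 $\rho\geq0$ a.e., $\int_{[-1,1]}(p-\psi)\,d\nu=0$, and, for all $q\in\HO$,
\begin{multline}\label{eq:KKT}
  \int_I\big[p'q'+(\Phi-f')q\big]dx+f(1)q(1)-f(-1)q(-1)\\
   =\lambda\int_Iq\,dx-\int_{[-1,1]}q\,d\nu.
\end{multline}
\end{theorem}
\begin{proof}
 Since $\bar u=-(p'+f)$, the identity \eqref{eq:Representation} says that
 $L(q)=\int_{[-1,1]}q\,d\nu$.  The left-hand side of \eqref{eq:KKT} equals
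 $\int_I[(p'+f)q'+\Phi q]\,dx=\lambda\int_Iq\,dx-L(q)$, which proves
 \eqref{eq:KKT}, and the complementarity condition is \eqref{eq:Normalization}.
 The signs come from Lemma~\ref{lem:Positivity}: take $v=1$ for $\lambda$, an
 arbitrary nonnegative $v\in H^1_0(I)$ for $\rho$, and $v=[(1\mp x)/2]^n$ with
 $n\to\infty$ for $\gamma$ and $\zeta$.
\end{proof}
%
\section{The Discrete Problem}\label{sec:Discrete}
 We turn to the method in \cite{BSW1,BSW2}.  Let $\cT_h$ be any partition of $I$
 whose longest subinterval has length $h$, and let $V_h\subset V$ consist of the
 $C^1$ piecewise cubic functions on $\cT_h$ that vanish at $\pm1$.  The discrete
 state and control are
\begin{equation}\label{eq:Discrete}
  \bar y_h=\argmin_{y_h\in K_h}\Big[\frac12a(y_h,y_h)-\ell(y_h)\Big]
  \quad\text{and}\quad\bar u_h=-(\bar y_h''+f),
\end{equation}
 where
\begin{equation*}
  K_h=\{y_h\in V_h:\,y_h'\leq\psi\;
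  \text{at all the nodes of $\cT_h$, including $\pm1$}\}.
\end{equation*}
\par
 We write $P_hv$ for the continuous piecewise linear interpolant of $v$, and
 $\Pi_hv$ for the $C^1$ piecewise cubic that matches $v$ and $v'$ at the nodes.
 They satisfy (cf. \cite{BScott,Ciarlet})
\begin{alignat}{2}
  \|v-P_hv\|_\LT&\leq Ch^k|v|_{H^k(I)}&\qquad&\forall\,v\in H^k(I),\;k=1,2,
   \label{eq:Ph}\\
  \|v-\Pi_hv\|_\HT&\leq Ch|v|_{H^3(I)}&\qquad&\forall\,v\in H^3(I).
   \label{eq:Pih}
\end{alignat}
 The letter $C$ stands for positive constants that may depend on the data but
 not on $\cT_h$.
\par
 The closed convex set $K_h$ contains $\Pi_h\bar y$.  Hence $\bar y_h$ is well
 defined and
\begin{equation}\label{eq:DVI}
  a(\bar y_h,y_h-\bar y_h)\geq\ell(y_h-\bar y_h)\qquad\forall\,y_h\in K_h.
\end{equation}
 The argument below is of the type introduced in \cite{Falk,BHR}.  It condenses
 the one in \cite[Section~3]{BSW2}, which builds on \cite{BSung}, by collecting
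 all the terms due to the constraint into one interpolation error.
%
\subsection{An Abstract Error Estimate}\label{subsec:Abstract}
 Let $e=\bar y_h-\Pi_h\bar y$ and $g=e'-w$.  At every node we have
 $g=\bar y_h'-\psi\leq0$, and so $P_hg\leq0$ on $I$.  By
 \eqref{eq:Normalization}, Lemma~\ref{lem:Positivity} and
 \eqref{eq:Representation},
\begin{equation}\label{eq:Consistency}
  L(e')=L(g)\leq L(g-P_hg)=\int_I\rho\,(g-P_hg)\,dx,
\end{equation}
 where the boundary terms drop out because $g=P_hg$ at $\pm1$.  The choice
 $y_h=\Pi_h\bar y$ in \eqref{eq:DVI} gives $a(\bar y_h,e)\leq\ell(e)$.  Together
 with \eqref{eq:Residual} and \eqref{eq:Consistency}, this implies
\begin{align}\label{eq:Abstract}
  \|e\|_a^2&\leq\ell(e)-a(\Pi_h\bar y,e)=a(\bar y-\Pi_h\bar y,e)+\beta L(e')\\
   &\leq\|\bar y-\Pi_h\bar y\|_a\|e\|_a+\beta\|\rho\|_\LT\|g-P_hg\|_\LT.\notag
\end{align}
%
\subsection{A Concrete Error Estimate}\label{subsec:Concrete}
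 We can now recover \cite[Theorem~3.1]{BSW2}, along with the energy norm
 estimate behind it.
\begin{theorem}\label{thm:Error}
 If the data satisfy \eqref{eq:Data}, then the solution of \eqref{eq:Discrete}
 satisfies
\begin{equation*}
  \|\bar y-\bar y_h\|_a+|\bar y-\bar y_h|_\HO+\|\bar u-\bar u_h\|_\LT\leq Ch.
\end{equation*}
\end{theorem}
\begin{proof}
 By Theorem~\ref{thm:Regularity} we have $\bar y\in H^3(I)$ and $w\in\HT$.  Thus
 \eqref{eq:Pih} gives $\|\bar y-\Pi_h\bar y\|_a\leq Ch$, while \eqref{eq:Ph},
 applied to $e'$ with $k=1$ and to $w$ with $k=2$, gives
\begin{equation*}
  \|g-P_hg\|_\LT\leq Ch|e|_\HT+Ch^2|w|_\HT.
\end{equation*}
 The estimate \eqref{eq:Abstract} becomes $\|e\|_a^2\leq Ch\|e\|_a+Ch^2$.  Hence
 $\|e\|_a\leq Ch$, and $\|\bar y-\bar y_h\|_a\leq Ch$ by the triangle inequality.
 The other two terms are bounded by $C\|\bar y-\bar y_h\|_a$, because the energy
 norm is equivalent to the $H^2$ norm on $V$ and
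 $\bar u-\bar u_h=(\bar y_h-\bar y)''$.
\end{proof}
\begin{remark}\label{rem:Numerics}\rm
 The computations reported in \cite[Section~4]{BSW2} exhibit this rate in the
 $H^2$ seminorm.  They exhibit a higher rate in the $H^1$ seminorm, which we do
 not address.
\end{remark}
%
\section{Concluding Remarks}\label{sec:Conclusions}
 The proof of Theorem~\ref{thm:Regularity} uses optimality only through the
 inequality $L(v-w)\geq0$ for nonnegative $v\in w+H^1_0(I)$.  No natural
 boundary condition enters, since on an interval $w''\in\LT$ already means
 regularity up to the boundary.
\par
 For this reason the proof also covers the mixed boundary conditions
 $y(-1)=y'(1)=0$, with $\psi(1)\geq0$ in place of the last condition in
 \eqref{eq:Data}.  In that case we fix $\theta$ by $\theta(1)=0$, so that
 \eqref{eq:Residual} holds for all $z\in\HT$ with $z(-1)=0$.  For nonnegative
 $v\in w+H^1_0(I)$ the state $\int_{-1}^x(\psi-v)\,ds$ is admissible, and the
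 variational inequality gives $L(v-w)\geq0$ at once.  The resulting $H^3$
 regularity is \cite[Theorem~2.8]{BSW1}, which was obtained there by a penalty
 method.
\par
 Our argument does not settle the question raised in \cite{BSW2} about higher
 dimensions.  There the slack is a vector field with a prescribed curl, and this
 property is lost in general when its components are replaced by their absolute
 values.
%
\end{document}
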